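# When Must Users Agree? Joint Queries over Trust Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a community database, users who have no opinion on a data item import one from users they trust, and priorities decide among conflicting offers. Such a *trust network* may have many stable solutions. Gatterbauer and Suciu showed that, with positive beliefs, the values that each single user can hold are computable in PTIME. We ask which statements about *several* users can be checked efficiently.

We answer this for every fixed, PTIME-decidable relation on the positive beliefs of $k$ users about one item. Two closure properties divide the relations into three classes. In the first, the users' separate sets of possible values determine whether the relation holds in all stable solutions. In the second, this question is coNP-complete, but in PTIME when every user ranks her sources equally. In the third, it is coNP-complete even then. The relations $<$, $=$ and $\le$ fall into the three classes, in this order. In particular, a published polynomial bound for computing pairs of possible values fails unless P = NP. The classification also yields a dichotomy for disjoint out-trees in directed graphs with any fixed set of admissible connection patterns.

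## 1. INTRODUCTION

People who curate a database together often disagree about its content. *Trust mappings* let each of them adopt the values of selected colleagues by default [15]. Gatterbauer and Suciu [6] gave these mappings a semantics that does not depend on the order of updates. In a *stable solution*, every imported value respects the priorities and can be traced to somebody who asserted it. Their algorithm finds, for each user $x$, the set $\mathsf{poss}(x)$ of values that $x$ holds in at least one stable solution.

A community also wants to know how its members' beliefs relate to each other. The sets $\mathsf{poss}(x)$ do not always say.

EXAMPLE 1.1 (TWO CURATORS). *Charlie dates a tablet to 2300 B.C. and Dora dates it to 2100 B.C. Alice and Bob have no opinion. Suppose that each of the two trusts the other most, with Charlie as Alice's second choice and Dora as Bob's. Then both dates are possible for each of them, and they always agree. Suppose instead that both trust only Charlie and Dora, with equal priority. The possible dates are the same, but now Alice and Bob may disagree.*

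Three questions of this kind appear in [6]: agreement checking, consensus values, and pairs of possible values. There are many others. Do five experts always hold at most two opinions among them? Does an editor always side with one of two referees? This paper asks about all of them: *which relations among users' beliefs can be verified in PTIME over all stable solutions?*

The answer depends on a test with two values and two groups of users. Fix the beliefs of everybody else, and suppose that the relation holds when both groups believe $v$ and also when both believe $w$. Two cases remain, in which the groups differ. If the relation always accepts both cases, it is easy on all networks. If it sometimes accepts exactly one, it is hard even without priorities. Every other relation is hard with priorities and easy without them.

The last statement takes the most work. Even without priorities, it is NP-hard to list the combinations of beliefs that two users can hold. Our algorithm therefore lists too many combinations, but in a way that no relation of this class can detect.

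Our contributions are as follows. All concern positive beliefs about one object.

- We classify every fixed, PTIME-decidable joint query (Sect. 2).
- We show that the queries of the first class can be answered from the sets $\mathsf{poss}(x)$ alone. Unless P = NP, no other query is tractable on all networks (Sect. 3 and 4).
- We prove that agreement checking is coNP-complete and that recognizing a possible pair is NP-complete. This corrects [6, Prop. 2.13] (Sect. 4).
- For networks of size $n$ without priorities, we give one $n^{O(k^2)}$ algorithm for all $k$-ary queries of the first two classes, and derive the dichotomy for directed graphs (Sect. 5).

## 2. JOINT QUERIES

We use the model of [6, Sect. 2]. The set $D$ of values may be finite or infinite.

DEFINITION 2.1 (TRUST NETWORK). *A trust network is a finite directed graph on a set $U$ of users, with an integer priority on each edge. An edge $z\to x$ means that $x$ trusts her parent $z$. Parallel edges are allowed. The users without parents are the* roots, *and each root $x$ has an explicit belief $b_0(x)\in D$. Every user is reachable from a root.*

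DEFINITION 2.2 (STABLE SOLUTION). *Let $b:U\to D$ extend $b_0$. An edge $z\to x$ is* valid *if $b(z)=b(x)$, and $b(z')=b(x)$ for every edge $z'\to x$ of strictly higher priority. The assignment $b$ is a* stable solution *if every user is reachable from a root along valid edges.*

This is Definition 2.4 of [6] after two normalizations. We drop the mappings of users with explicit beliefs, who ignore them. We also drop unreachable users, who never hold a belief.

An edge is *preferred* if its priority exceeds that of every other edge with the same head. In a stable solution, its head has some valid incoming edge. Hence **the two ends of a preferred edge always agree**.

DEFINITION 2.3 (FLAT / RECIPROCAL NETWORK). *A network is* flat *if edges with the same head always have equal priority, and* strict *if they never do. It is* binary *if every user has at most two incoming edges. A binary network is* reciprocal *if every user with two incoming edges of different priorities lies on a cycle of preferred edges.*

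The first network of Example 1.1 is reciprocal and the second is flat.

PROPOSITION 2.4 (PREFERRED CYCLES). *Let $K$ be a cycle of preferred edges whose users have at most two incoming edges each. Contract $K$ to one user, discard the edges inside $K$, and give all edges into the new user equal priority. The stable solutions of the two networks correspond, with all users of $K$ holding the value of the new user.*

The proof is in Appendix A. Contracting all preferred cycles turns a reciprocal network into a flat one. Conversely, we can *expand* a user with $r\ge2$ incoming edges, all ranked equally, into a preferred cycle of $r$ users. Each of them receives one of the old edges at lower priority, and one of them keeps the outgoing edges. Expansion turns a flat network into a strict reciprocal one.

### 2.1 Problem Statement

For users $\bar x=(x_1,\dots,x_k)$, not necessarily distinct, the *pattern* of $b$ is $(b(x_1),\dots,b(x_k))$. Let $\mathsf{poss}(\bar x)$ be the set of patterns of all stable solutions.

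DEFINITION 2.5 (JOINT QUERY). *A joint query is a relation $Q\subseteq D^k$ with a PTIME membership test. For fixed $Q$, the problem* Certain$(Q)$ *is to decide, given a network and $\bar x$, whether $\mathsf{poss}(\bar x)\subseteq Q$.*

A relation holds in *some* stable solution iff its complement is not certain, so our results classify that problem too.

### 2.2 The Three Classes

Fix a tuple $t\in D^k$ and disjoint sets $X,Y$ of positions. We write $t[v,w]$ for the tuple obtained by putting $v$ at all positions in $X$ and $w$ at all positions in $Y$.

DEFINITION 2.6 (MIX / SWAP CLOSURE). *A relation $Q$ is* mix-closed *if, for all $t,X,Y,v,w$,*

$$t[v,v],\ t[w,w]\in Q\quad\Longrightarrow\quad t[v,w]\in Q .$$

*It is* swap-closed *if, for all $t,X,Y,v,w$,*

$$t[v,v],\ t[w,w],\ t[w,v]\in Q\quad\Longrightarrow\quad t[v,w]\in Q .$$

Both implications are automatic when $v=w$ or when $X$ or $Y$ is empty. Every mix-closed relation is swap-closed.

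THEOREM 2.7 (TRICHOTOMY). *Let $Q$ be a fixed joint query.*

*(a) If $Q$ is mix-closed, then in every network*

$$\mathsf{poss}(\bar x)\subseteq Q\iff \mathsf{poss}(x_1)\times\dots\times\mathsf{poss}(x_k)\subseteq Q,$$

*and* Certain$(Q)$ *is in PTIME.*

*(b) If $Q$ is swap-closed but not mix-closed, then* Certain$(Q)$ *is coNP-complete, even on strict binary networks. It is in PTIME on flat networks and on reciprocal networks.*

*(c) If $Q$ is not swap-closed, then* Certain$(Q)$ *is coNP-complete, even on flat networks and on strict reciprocal networks.*

EXAMPLE 2.8 (QUERIES OVER THE INTEGERS).

| Class | Two users | More users |
|---|---|---|
| (a) | $t_1<t_2$; $\ t_1\ne t_2$ | at least $r$ distinct values |
| (b) | $t_1=t_2$; $\ \lvert t_1-t_2\rvert\le 100$ | at most $r$ distinct values ($1\le r<k$); $\ t_1+t_2=t_3+t_4$ |
| (c) | $t_1\le t_2$ | $t_1\in\{t_2,t_3\}$ |

*For nonempty $X,Y$, the tuples $t[v,w]$ and $t[w,v]$ contain the same values, so any condition on the set of values is swap-closed. Linear equations are swap-closed because $t[v,w]+t[w,v]=t[v,v]+t[w,w]$. The last query accepts $(0,0,1)$, $(1,1,1)$ and $(1,0,1)$, but rejects $(0,1,1)$.*

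## 3. QUERIES ANSWERED BY POSSIBLE VALUES

Algorithm 1 adapts the Resolution Algorithm of [6] to arbitrary in-degrees and ties. We need the components it finds as well as its output.

---
**Algorithm 1: Possible Values**

**Input:** a trust network. **Output:** a set $P(x)$ for every user $x$.

1. Close every root $x$ and set $P(x)=\{b_0(x)\}$. All other users are open.
2. While an open user exists:
   - Call an edge into an open user *active* if no edge from a closed user to the same head has strictly higher priority.
   - In the graph of open users and the active edges among them, choose a strongly connected component $S$ that no edge enters.
   - Call a closed user with an active edge into $S$ a *feeder* of $S$.
   - For all $x\in S$, set $P(x)$ to the union of $P(z)$ over the feeders $z$. Close $S$.

---

THEOREM 3.1 (POSSIBLE VALUES SUFFICE). *Algorithm 1 runs in PTIME and returns $P(x)=\mathsf{poss}(x)$. Every mix-closed relation that contains $\mathsf{poss}(\bar x)$ contains $P(x_1)\times\dots\times P(x_k)$.*

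The idea is that a whole component can copy any one of its feeders, and mix closure then lets its members choose independently. The proof is in Appendix A. The product contains $\mathsf{poss}(\bar x)$ and has at most $|U|^k$ elements, so Theorem 2.7(a) follows.

## 4. THE HARD CASES

### 4.1 Two Constructions

We build networks in which the presence of a single pattern encodes an NP-complete problem. Both have exactly two roots, with values $v\ne w$.

In Set Splitting we are given nonempty sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$. We ask for a coloring of the elements with $v$ and $w$ such that every $C_j$ receives both colors. This problem is NP-complete [5].

LEMMA 4.1 (HIDDEN DISAGREEMENT). *From a Set Splitting instance one can build, in PTIME, a strict binary network with users $x,y$ such that $\mathsf{poss}(x,y)$ consists of $(v,v)$, $(w,w)$ and, exactly when the instance is solvable, $(v,w)$.*

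PROOF. Create a user $h_i$ for each element $i$. Create a *lane* of users $u_0,\dots,u_m$, where $u_0$ is a root with value $v$. For each $j$ and each $i\in C_j$, add a *gate* $g_{ji}$ with preferred parent $h_i$ and second parent $u_{j-1}$. The parents of $u_j$ are the gates $g_{ji}$ with $i\in C_j$, ranked equally.

Build a second lane $u'_0,\dots,u'_m$ in the same way. It has its own gates and a root with value $w$, and shares the users $h_i$. Put $x=u_m$ and $y=u'_m$. Finally, give every $h_i$ the two parents $x$ and $y$, ranked equally.

Assigning $v$ to all non-roots is stable. Valid edges lead along the first lane to $x$, from there to all $h_i$, then to all gates, and then to the remaining non-roots. The same holds for $w$ by symmetry.

Given a splitting, assign to each $h_i$ and its gates the color of $i$. Assign $v$ to all $u_j$ and $w$ to all $u'_j$. Each $C_j$ has an element $i$ of color $v$, and the edges $u_{j-1}\to g_{ji}\to u_j$ are then valid. So valid paths reach all $u_j$, and likewise all $u'_j$. Each $h_i$ is reached from $x$ or $y$, and each gate from its $h_i$. This stable solution has pattern $(v,w)$.

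Conversely, let $b$ be stable with $b(x)\neq b(y)$. Take a simple valid path from a root to $x$. It avoids $y$, and contains $x$ only at its end. It therefore avoids every $h_i$, whose only parents are $x$ and $y$. So the path starts at $u_0$ and passes a gate $g_{ji}$ for every $j$. Thus $b(x)=v$. Since each gate agrees with its preferred parent, every $C_j$ contains an $i$ with $b(h_i)=v$. Symmetrically, $b(y)=w$ and every $C_j$ contains an $i$ with $b(h_i)=w$. Hence the values $b(h_i)$ form a splitting.

Expanding the users with tied parents makes the network strict and binary. □

In Two Disjoint Paths we are given a directed graph and four distinct vertices $s,s',x,y$. We ask for vertex-disjoint paths from $s$ to $x$ and from $s'$ to $y$. Fortune, Hopcroft and Wyllie proved this NP-complete [4].

LEMMA 4.2 (HIDDEN SWAP). *From an instance of Two Disjoint Paths one can build, in PTIME, a flat network in which $\mathsf{poss}(x,y)$ consists of $(v,v)$, $(w,w)$, $(w,v)$ and, exactly when the instance is solvable, $(v,w)$.*

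PROOF. Delete all edges into $s,s'$ and out of $x,y$, and then all vertices reachable from neither $s$ nor $s'$. We may assume that $s$ reaches $x$ and $s'$ reaches $y$; otherwise substitute a fixed unsolvable instance with these properties. Add the edges $s\to y$ and $s'\to x$, and let $b_0(s)=v$, $b_0(s')=w$.

In a flat network, disjoint trees growing from the roots extend to a spanning forest and hence to a stable solution. The two new edges give $(w,v)$. One new edge and one old path give $(v,v)$, and similarly $(w,w)$. The pattern $(v,w)$ occurs iff there are disjoint paths from $s$ to $x$ and from $s'$ to $y$. Such paths cannot use the new edges. □

### 4.2 The Lower Bounds

Certain$(Q)$ is in coNP because stability can be checked by graph search.

Suppose that $t,X,Y,v,w$ violate mix closure. Take the network of Lemma 4.1 and add users $x_1,\dots,x_k$ with one parent each. The parent of $x_i$ is $x$ if $i\in X$, and $y$ if $i\in Y$. Otherwise it is the root with value $t_i$, which we create if necessary. The possible patterns are $t[v,v]$, $t[w,w]$ and, exactly when the instance is solvable, $t[v,w]$. So $Q$ is certain iff the instance is unsolvable.

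If $t,X,Y,v,w$ violate swap closure, use Lemma 4.2 in the same way. The resulting network is flat, and expansion makes it strict and reciprocal. This proves all lower bounds in Theorem 2.7.

### 4.3 Discussion

Lemma 4.1 settles the three joint questions raised in [6]. There, $v$ is a *consensus value* of $x$ and $y$ if $b(x)=v\Leftrightarrow b(y)=v$ in every stable solution.

COROLLARY 4.3 (AGREEMENT AND PAIRS). *On strict binary networks with two roots, it is coNP-complete to decide whether two given users always agree, and whether a given value is a consensus value for them. Deciding $(v,w)\in\mathsf{poss}(x,y)$ is NP-complete.*

Proposition 2.13 of [6] states that all sets $\mathsf{poss}(x,y)$ can be computed in time $O(n^4)$. Its proof uses network flow to find two disjoint paths with prescribed ends. A flow, however, does not control which start is joined to which end. By Corollary 4.3, neither the proposition nor its application to agreement can be recovered unless P = NP. The single-user Resolution Algorithm is unaffected.

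## 5. JOINT QUERIES ON FLAT NETWORKS

By a *forest* we mean an acyclic subgraph in which every non-root vertex has exactly one incoming edge. Each of its vertices inherits the value of the root above it. In a flat network, $\mathsf{poss}(\bar x)$ is the set of patterns of the forests that contain $\bar x$.

We first show that a swap-closed query cannot distinguish a highly connected graph from one that realizes every pattern. We then decompose an arbitrary network into such graphs.

### 5.1 Superconcentrators

A vertex set is *linked* to another of the same size $r$ if $r$ vertex-disjoint paths lead from the first to the second, in any pairing. Paths of length zero are allowed.

Let $H$ be a directed graph, possibly cyclic, with disjoint vertex sets $A$ and $B$. Assume that $1\le|A|\le|B|$ and that no edge enters $A$. Following Valiant [16], we call $H$ a *superconcentrator* if every subset of $A$ is linked to every subset of $B$ of the same size. A map $f:B\to A$ is *realized* if some forest with roots $A$ contains every $\tau\in B$ in the tree of $f(\tau)$. We view such maps as tuples with positions $B$ and values $A$.

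LEMMA 5.1 (SUPERCONCENTRATOR LEMMA). *If $H$ is a superconcentrator, then every swap-closed set $R\subseteq A^B$ that contains all realized maps equals $A^B$.*

PROOF. We use induction on $m=|A|$. For $m=1$ the only map is realized. Let $m\geq 2$. Deleting a vertex of $A$ leaves a superconcentrator, so by induction $R$ contains every map that is not surjective.

**Step 1: a rule for partitions.** Let $f\in R$ and let $v\ne w$ be in $A$. Take $X=f^{-1}(w)$ and $Y=f^{-1}(v)$. Then $f=f[w,v]$, and neither $f[v,v]$ nor $f[w,w]$ is surjective. So $f[v,w]\in R$. Thus $R$ is invariant under permutations of $A$.

Call a partition of $B$ into $m$ possibly empty blocks *good* if the maps with these fibers belong to $R$. Every partition with an empty block is good. We claim:

> (∗) Take a partition of $B$ into $m+1$ possibly empty blocks, among them $X,Y,Z$. There are three ways to merge two of $X,Y,Z$. If two of the results are good, so is the third.

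By symmetry, assume that merging $X$ with $Y$ and merging $Y$ with $Z$ are good. Let $f$ give $Z$ the value $v$, and give the $m-2$ unnamed blocks distinct values other than $v,w$. Then $f[v,v]$ omits $w$, the map $f[w,w]$ merges $X$ with $Y$, and $f[w,v]$ merges $Y$ with $Z$. All three lie in $R$. So does $f[v,w]$, which merges $X$ with $Z$.

**Step 2: moving a root.** Delete loops, duplicate edges, and vertices not reachable from $A$. Let $V$ be the remaining vertex set. We consider graphs on $V$ with $m$ parentless roots from which all vertices are reachable. Call such a graph *good* if the trees of every spanning forest induce a good partition of $B$. By assumption, $H$ is good.

Let $a\to x$ be an edge out of a root, and let $J$ be the set of the other parents of $x$. To *pivot* on this edge, remove all edges into $x$ and give $a$ the parents $J\cup\{x\}$. This operation comes from the theory of gammoids [13, 1]. Now $x$ is a root in place of $a$, and all vertices are still reachable from the roots.

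We show that pivoting preserves goodness. Let $F$ be a spanning forest of the new graph, and let $y$ be the parent of $a$ in $F$. Removing $y\to a$ leaves a graph $F_0$ of $m+1$ trees, all of whose edges belong to the old graph. Let $T_a,T_x,T_y$ be the trees containing $a,x,y$. Note that $T_y\ne T_a$, and that $F$ merges $T_a$ with $T_y$.

Adding $a\to x$ to $F_0$ gives a spanning forest of the old graph that merges $T_a$ with $T_x$. If $T_y=T_x$, we are done. Otherwise $y\in J$. Adding $y\to x$ to $F_0$ then gives a spanning forest of the old graph that merges $T_y$ with $T_x$. By (∗), the partition of $F$ is good.

**Step 3: pivoting preserves linked sets.** This step is classical [8, 13], and we include its short proof. For a non-root $z$, let $\Gamma(z)$ consist of $z$ and its parents. The roots are linked to an $m$-set $L$ iff there is a bijection $\mu$ from the non-roots to $V\setminus L$ with $\mu(z)\in\Gamma(z)$ for all $z$.

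Indeed, given the paths, map each non-root on a path to its predecessor and every other non-root to itself. Conversely, given $\mu$, iterate it from each element of $L$. Since $\mu$ is injective and its image misses $L$, these sequences are disjoint and never repeat a vertex. They end in roots, and reversing them gives the paths.

A pivot replaces $\Gamma(x)=J\cup\{a,x\}$ by the identical set $\Gamma(a)$, and leaves the other sets alone. So the roots remain linked to the same $m$-sets.

**Step 4: partitions with $m-1$ singletons.** Choose distinct $\tau_1,\dots,\tau_m\in B$ and disjoint paths from $A$ to them. While some path has an edge, pivot on its first edge and shorten that path by one. All other path edges survive. We arrive at a good graph with roots $\tau_1,\dots,\tau_m$.

Let $\tau$ be any other element of $B$. By Step 3, the roots are linked to $\{\tau_1,\dots,\tau_{m-1},\tau\}$. Roots have no parents, so the path to $\tau$ starts at $\tau_m$. Grow the tree of $\tau_m$ as far as possible and complete it to a spanning forest. This shows that the partition into $\{\tau_1\},\dots,\{\tau_{m-1}\}$ and the rest of $B$ is good.

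**Step 5: all partitions.** Suppose some partition is not good, and choose one whose largest block $Z$ is as large as possible. It has no empty block. By Step 4, another block has at least two elements; split it into nonempty sets $X$ and $Y$. Merging $X$ with $Z$, or $Y$ with $Z$, creates a larger block and hence a good partition. By (∗), merging $X$ with $Y$ is good too, a contradiction. □

### 5.2 An Algorithm for Flat Networks

The algorithm works with forests in which some paths have yet to be filled in. A *virtual edge* is a pair $(p,q)$ of users that stands for such a path.

DEFINITION 5.2 (BUNDLE). *A bundle $(M,W)$ consists of a list $M$ of virtual edges $(p_1,q_1),\dots,(p_r,q_r)$ with distinct non-root heads, and a* territory *$W$ of non-root users that contains no $p_i$ or $q_i$. It is* routable *if the network has a path from $p_i$ to $q_i$ for each $i$, such that the interiors of these paths are disjoint and lie in $W$.*

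The graph $H(M,W)$ has vertex set $W\cup A\cup B$, where $A=\{\sigma_1,\dots,\sigma_r\}$ and $B=\{\tau_1,\dots,\tau_r\}$ are new. Here $\sigma_i$ represents $p_i$ and $\tau_i$ represents $q_i$. There is an edge from a vertex of $W\cup A$ to a vertex of $W\cup B$ whenever the network has the corresponding edge. The bundle is *solid* if $r=0$ or $H(M,W)$ is a superconcentrator. This can be tested with at most $4^r$ flow computations.

If the bundle is not solid, the same computations give a *bottleneck*. This is a triple $A'\subseteq A$, $B'\subseteq B$, $C\subseteq W$ such that

$$|C|<\min(|A'|,|B'|)\quad\text{and}\quad C\text{ meets every path from }A'\text{ to }B'.$$

To obtain it, take unlinked sets $A_0\subseteq A$ and $B_0\subseteq B$ of equal size. Menger's theorem gives a smaller set $C_0$ that meets all paths between them. Put $A'=A_0\setminus C_0$, $B'=B_0\setminus C_0$ and $C=C_0\cap W$.

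DEFINITION 5.3 (SKETCH). *A sketch is an acyclic graph $K$ on a set of users containing $\bar x$, in which each non-root has exactly one incoming edge and each root has none. Each edge is either a network edge or a virtual edge. The virtual edges are partitioned into bundles, whose territories are disjoint from each other and from $K$. The pattern of $K$ is defined as for a forest.*

An *outline* of a bundle with $r$ edges replaces each $(p_i,q_i)$ by a sequence of users from $p_i$ to $q_i$. The inserted users are distinct, lie in $W$, and number fewer than $5r$ in total. Each step of a sequence is either a network edge, or a virtual edge placed in one of two lists $M_1,M_2$. We require $|M_1|<r$ and $|M_2|<r$.

---
**Algorithm 2: Joint Resolution**

**Input:** a flat network and users $x_1,\dots,x_k$. **Output:** a set $T$ of patterns.

Enumerate all sketches with at most $3k$ users in which all edges form one bundle $(M,W)$, and $W$ consists of all non-roots outside the sketch. Put the pattern of the sketch into $T$ if Route$(M,W)$ returns true.

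**Route**$(M,W)$:

1. If $(M,W)$ is solid, return true.
2. Find a bottleneck $A',B',C$. Let $W_1$ be the set of vertices of $W$ reachable from $A'$ in $H(M,W)-C$. Let $W_2=W\setminus(C\cup W_1)$.
3. For every outline, with set $\Omega$ of inserted users: if both Route$(M_1,W_1\setminus\Omega)$ and Route$(M_2,W_2\setminus\Omega)$ return true, return true.
4. Return false.

---

Line 1 may accept a bundle that is not routable. Lemma 5.1 implies that swap-closed queries cannot detect this error.

THEOREM 5.4 (JOINT RESOLUTION ALGORITHM). *On a flat network of size $n\ge2$, Algorithm 2 runs in time $n^{O(k^2)}$. Its output $T$ contains $\mathsf{poss}(\bar x)$, and is contained in every swap-closed relation that contains $\mathsf{poss}(\bar x)$.*

The proof is in Appendix A. A swap-closed query $Q$ is therefore certain iff $T\subseteq Q$. Proposition 2.4 extends this to reciprocal networks, which completes the proof of Theorem 2.7.

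### 5.3 Discussion and Extensions

**Disjoint trees.** The flat case can be stated without reference to trust.

COROLLARY 5.5 (ADMISSIBLE PATTERNS). *Fix $\Pi\subseteq\{1,\dots,d\}^k$. Given a directed graph with distinct vertices $s_1,\dots,s_d,x_1,\dots,x_k$, we ask for a pattern $t\in\Pi$ and vertex-disjoint out-trees rooted at $s_1,\dots,s_d$, such that each $x_i$ lies in the tree of $s_{t_i}$. This problem is in PTIME if the complement of $\Pi$ is swap-closed, and NP-complete otherwise.*

PROOF. Delete the edges into the $s_j$ and all vertices that they do not reach, answering no if some $x_i$ is deleted. Give $s_j$ the value $j$. The answer is yes iff the complement of $\Pi$ is not certain in this flat network. The reduction of Sect. 4.2 produces instances of this form, after adding isolated roots for unused values. □

The set of all injective patterns gives Menger's problem, and $\Pi=\{(1,2)\}$ gives Two Disjoint Paths. The corollary places every other set of patterns on one of these two sides.

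**Flows from the roots are not enough.** One might hope to answer swap-closed queries just by testing which sets of roots are linked to which sets of queried users. Take roots with values $1,2,3$ and two flat networks:

- The first has the cycle $x_1\to x_2\to x_3\to x_1$. The roots point to $x_1,x_2,x_3$, respectively.
- The second has the reversed cycle. The roots point to $x_3,x_1,x_2$, respectively.

In both networks, the only failed linkages are $\{1,3\}$ to $\{x_1,x_2\}$, $\{1,2\}$ to $\{x_2,x_3\}$, and $\{2,3\}$ to $\{x_3,x_1\}$. Let $Q$ be given by

$$\{t_1,t_2\}\ne\{1,3\},\qquad\{t_2,t_3\}\ne\{1,2\},\qquad\{t_3,t_1\}\ne\{2,3\},\qquad t\ne(1,2,3).$$

Each of the first three conditions is swap-closed, and every transposition of $(1,2,3)$ violates one of them. So $Q$ is swap-closed. It is certain in the second network but not in the first.

## 6. RELATED WORK

Trust mappings with priorities come from collaborative data sharing [15]. The semantics we study, the three questions of Corollary 4.3, and the idea of flooding strongly connected components are due to Gatterbauer and Suciu [6]. Their hardness results use negative beliefs, while ours need only two positive ones. Trust between peers [2] and priorities between facts [14] have also been studied under repair semantics. Classifications of certain answers under primary keys, such as [11], concern repairs that choose independently for each key. Here the users' choices depend on each other through lineage. We know of no earlier classification of joint queries over trust networks.

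Fortune, Hopcroft and Wyllie [4] classified directed subgraph homeomorphism for one fixed pattern graph. Their hardness theorem is the source of Lemma 4.2. Corollary 5.5 accepts any member of a set of patterns, and such a set can be easy although each of its members is hard. Marx and Wollan [12] classify demand patterns for a maximization problem in undirected graphs, from the viewpoint of parameterized complexity.

Several of our tools have precedents. That a small directed cut splits a few paths into a few pieces underlies the algorithms for directed tree-width [9]. Directed separations are also used in [7] to solve a different relaxation of disjoint paths, in which a vertex may be used twice. Pivoting and its preservation of linked sets belong to gammoid theory [1, 8, 13]. Rule (∗) resembles the linear dependencies among terminal partitions used in [3, 10]. What Lemma 5.1 adds is that pivoting also respects the closure of the forest partitions under (∗).

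## 7. CONCLUSIONS

For positive beliefs about one object, two closure properties determine the complexity of every fixed joint query. Unless P = NP, the queries that are tractable on all networks are exactly those answered by the users' separate possible values. On flat and reciprocal networks, the tractable queries are exactly the swap-closed ones, which include agreement, bounds on the number of opinions, and linear equations. We do not know whether the dependence on $k$ can be removed from the exponent in Theorem 5.4, and we have not treated negative beliefs.

# APPENDIX

## A. PROOFS

PROOF OF PROPOSITION 2.4. Every stable solution of the original network is constant on $K$. Consider any assignment that is constant on $K$. The edges of the cycle are valid. In both networks, an edge entering $K$ from outside is valid iff its ends agree, because the only edge that can outrank it belongs to the cycle. An edge with its head outside $K$ has the same status in both networks. Hence valid paths reach all users in one network iff they do in the other. □

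PROOF OF THEOREM 3.1. There are at most $|U|$ rounds, each of polynomial cost. Consider the round that closes $S$. Every active edge into $S$ comes from $S$ or from a feeder.

*Feeders exist.* Some edge $y\to x'$ enters $S$ from outside, since $S$ is reachable from a root. If this edge is active, $y$ is a feeder. Otherwise, a highest-priority edge from a closed user to $x'$ outranks it and is active, so its tail is a feeder.

*Every possible value is found.* Let $b$ be stable and $x\in S$. Apply the preceding argument to the first edge entering $S$ on a valid path to $x$. In either case, validity gives a feeder $z$ with $b(z)=b(x)$. By induction on the rounds, $\mathsf{poss}(x)\subseteq P(x)$.

*Floods are stable.* A *flood* chooses one feeder for each component and, in closing order, gives the whole component the value of that feeder. Let $e$ be an active edge into $S$. An edge with the same head and higher priority is active too, and cannot come from a closed user. It therefore comes from $S$. So in a flood, $e$ is valid whenever its ends agree. This covers the active edges inside $S$ and an active edge from the chosen feeder. Since the active edges strongly connect $S$, induction on the rounds shows that valid paths reach all users.

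*Floods generate the product.* We claim that a mix-closed $Q$ containing the patterns of all floods on $\bar x$ contains $\prod_i P(x_i)$. We use induction on the last round in which some $x_i$ is closed. The claim is clear if all $x_i$ are roots.

Otherwise let $S$ be the component of that round, and let $I=\{i: x_i\in S\}$. For a feeder $z$, let $\bar x^z$ be $\bar x$ with $z$ at all positions in $I$. Changing a flood's choice at $S$ to $z$ does not affect users closed before $S$. So every flood pattern on $\bar x^z$ is also a flood pattern on $\bar x$. By induction, $Q$ contains the product for $\bar x^z$. Letting $z$ vary, we see that $Q$ contains all tuples of $\prod_iP(x_i)$ that are constant on $I$.

For the other tuples $t$ of the product, use induction on the number of values that $t$ takes on $I$. Choose two such values $v,w$, and let $X,Y\subseteq I$ be their positions within $I$. Since $P$ is constant on $S$, the tuples $t[v,v]$ and $t[w,w]$ are in the product. They take fewer values on $I$, so they lie in $Q$. Hence $t=t[v,w]\in Q$.

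This proves the claim, and with it the second statement of the theorem. Every unary relation is mix-closed, so taking $k=1$ and $Q=\mathsf{poss}(x)$ gives $P(x)\subseteq\mathsf{poss}(x)$. □

The proof of Theorem 5.4 uses two lemmas about flat networks.

LEMMA A.1 (SOLID SKETCHES). *Let $Q\supseteq\mathsf{poss}(\bar x)$ be swap-closed. If all bundles of a sketch $K$ are solid, then its pattern lies in $Q$.*

PROOF. We use induction on the number of nonempty bundles. If there are none, $K$ is a forest.

Otherwise take a bundle $(M,W)$ with $r\ge1$ edges. Identify the maps $B\to A$ in $H(M,W)$ with the maps from $\{1,\dots,r\}$ to itself. For such a map $f$, let $K_f$ be $K$ with each edge $(p_j,q_j)$ replaced by $(p_{f(j)},q_j)$. Put

$$R=\{f:\ K_f\text{ has a cycle, or the pattern of }K_f\text{ lies in }Q\},$$

where a loop counts as a cycle. We check the two hypotheses of Lemma 5.1. That lemma then puts the identity in $R$, which suffices because $K_{\mathrm{id}}=K$ is acyclic.

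*$R$ contains the realized maps.* Suppose that a forest of $H(M,W)$ realizes $f$, and that $K_f$ is acyclic. Replace $M$ in $K$ by the edges of this forest, read as network edges, and add the vertices of $W$ that it uses. Following parents from $q_j$ now leads through $W$ to $p_{f(j)}$. The result is thus acyclic and has the pattern of $K_f$. It is a sketch with fewer nonempty bundles, all solid. By induction, $f\in R$.

*$R$ is swap-closed.* Let $f[\alpha,\alpha],f[\beta,\beta],f[\beta,\alpha]\in R$, for disjoint nonempty index sets $X,Y$. We may assume that $K_{f[\alpha,\beta]}$ is acyclic. Call $q_j$ an *$X$-head* if $j\in X$, and a *$Y$-head* if $j\in Y$. Delete the edges into all these heads. What remains is common to the four graphs. It consists of trees that begin at a root, an $X$-head or a $Y$-head.

By acyclicity, $p_\alpha$ is not in the tree of an $X$-head, and $p_\beta$ is not in the tree of a $Y$-head. There are three cases.

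1. *$p_\beta$ is in the tree of an $X$-head.* Then $p_\alpha$ is not in the tree of a $Y$-head either, as that would close a cycle. So it is in the tree of a root, with some value $v$. The graph $K_{f[\alpha,\alpha]}$ is therefore acyclic. In both it and $K_{f[\alpha,\beta]}$, all $X$-heads and $Y$-heads inherit $v$. The two patterns are equal and lie in $Q$.
2. *$p_\alpha$ is in the tree of a $Y$-head.* This is symmetric, using $f[\beta,\beta]$.
3. *Both are in trees of roots,* with values $v$ and $w$. Then all four graphs are acyclic. Their patterns have the form $t[v,v]$, $t[w,w]$, $t[w,v]$, $t[v,w]$. The two sets of positions are those $i$ for which $x_i$ lies in the tree of an $X$-head and of a $Y$-head, respectively. The first three patterns lie in $Q$, so the fourth does too.

In each case $f[\alpha,\beta]\in R$. □

LEMMA A.2 (ROUTABLE BUNDLES). Route *returns true on every routable bundle.*

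PROOF. We use induction on $r$. The claim is clear for solid bundles, which include the case $r=0$. Otherwise, read a routing as vertex-disjoint paths from $\sigma_i$ to $\tau_i$ in $H(M,W)$. With the sets found in line 2, put

$$V_1=A'\cup W_1\cup(B\setminus B'),\qquad V_2=(A\setminus A')\cup W_2\cup B'.$$

The sets $V_1,V_2,C$ partition the vertices. No edge leads from $V_1$ to $V_2$. Indeed, no edge enters $A$ or leaves $B$, and an edge from $A'\cup W_1$ to $W_2\cup B'$ would contradict the choice of $W_1$ or of $C$.

A *$V_i$-run* is a maximal subpath of a routing path that lies within $V_i$. Each $V_1$-run ends in $B\setminus B'$ or is followed by a vertex of $C$. So there are at most $r-|B'|+|C|<r$ of them. Each $V_2$-run starts in $A\setminus A'$ or is preceded by a vertex of $C$. So there are at most $r-|A'|+|C|<r$ of them.

Keep the two ends of every run and the vertices of $C$ on the paths. These are at most $4(r-1)+|C|<5r$ vertices. Replace every $V_i$-run that has an edge by a virtual edge in $M_i$. This is an outline. The interiors of the $V_i$-runs lie in $W_i\setminus\Omega$, so both smaller bundles are routable. By induction, both recursive calls return true. □

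PROOF OF THEOREM 5.4.

*Completeness.* Let $t\in\mathsf{poss}(\bar x)$. Take a forest with pattern $t$ and restrict it to the paths leading to $x_1,\dots,x_k$. It now has at most $k$ roots, and at most $k-1$ users with two or more children. Keep these users and the $x_i$, and replace the paths between them by virtual edges. The algorithm enumerates this sketch, and its bundle is routable. By Lemma A.2, $t\in T$.

*Soundness.* Suppose that Route accepts a bundle $(M,W)$ of a sketch. We claim that the edges of $M$ can be subdivided with users of $W$ so that the bundle is replaced by network edges and solid bundles with territories in $W$, and the result is again a sketch.

This follows by induction on $r$. In line 1 there is nothing to do. In line 3, substitute the successful outline and apply the claim to its two bundles. Their territories are disjoint from each other and from the inserted users.

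Subdivision does not change the pattern. So every $t\in T$ is the pattern of a sketch whose bundles are all solid, and Lemma A.1 applies.

*Running time.* There are $n^{O(k)}$ initial sketches, each with at most $3k$ edges. A call with $r$ edges makes at most $4^r$ flow computations and tries $n^{O(r)}$ outlines. Its recursive calls have fewer than $r$ edges, so the recursion depth is at most $3k$. The total time is $n^{O(k^2)}$. □
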